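\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\up}{\overline{v}}
\newcommand{\lo}{\underline{v}}

\title{Data-driven Policies of Optimal Size for\\ Two-stage Stochastic Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
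When a two-stage stochastic linear program must be solved for many first-stage right-hand sides, an explicit policy can replace the repeated solves. Sharma and Gangammanavar train a piecewise linear difference-of-convex (PLDC) policy that is optimal on convex hulls of training points with a common optimal basis. Their policy may be infeasible elsewhere, and their convergence proof requires every optimal basis to be discovered. We construct a PLDC policy that is feasible and $\epsilon$-optimal at every right-hand side of interest, with no dependence on the number of bases, scenarios, or variables. Suppose that the right-hand side has $r$ degrees of freedom and keeps a relative margin $\gamma$ inside a polytope of feasible right-hand sides, over which the cost has range $V$. Our procedure uses at most $(CV/(\gamma\epsilon))^{r/2}$ inexact solves and returns a policy with at most $(CrV/(\gamma\epsilon))^{r/2}$ pieces, where $C$ is an absolute constant. For a box with $\gamma=1/2$, we prove that both bounds are optimal in every dimension, up to the value of $C$. When only sampled right-hand sides can be solved, the same procedure has a distribution-free finite-sample guarantee. The main tool is a random regular triangulation whose size has the sharp dependence on the dimension.
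\end{abstract}

\section{Introduction}
We consider the two-stage stochastic linear program (2-SLP)
\begin{subequations}\label{eq:2slp}
\begin{align}
v^\star(b)=\min~& f(x):=c^\top x+\EE[Q(x,\tilde\xi)]\\
\text{s.t.}~& x\in\cX(b):=\{x\in\RR^{d_x}\mid Ax=b,\ x\ge0\},\notag
\end{align}
with the recourse function
\begin{align}
Q(x,\xi)=\min\{q^\top y\mid Wy=h(\xi)-T(\xi)x,\ y\ge0\}.
\end{align}
\end{subequations}
The right-hand side $b$ ranges over a compact set $\cB$ and may follow an unknown distribution $\QQ$. A \emph{policy} $\phi$ assigns a first-stage decision to each $b$. It is \emph{feasible} at $b$ if $\phi(b)\in\cX(b)$, and \emph{$\epsilon$-optimal} at $b$ if, in addition, $f(\phi(b))\le v^\star(b)+\epsilon$. A policy has two main costs: the number of instances of \eqref{eq:2slp} solved to train it, and the number of pieces stored to run it.

\citet{SG} proposed piecewise linear difference-of-convex (PLDC) policies for this task. These have the form
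\begin{equation}\label{eq:pldc}
(\phi(b))_k=\max_{\ell\in[L]}\alpha^\ell_k(b)-\max_{\ell\in[L]}\beta^\ell_k(b),\qquad k\in[d_x],
\end{equation}
with affine $\alpha^\ell_k$ and $\beta^\ell_k$. They group the training right-hand sides into cells by optimal basis and use one term per cell. Their Theorem 2.2 states that the policy is optimal on the convex hull of each cell. Outside these hulls it guarantees neither feasibility nor a bound on the cost. Their finite-round convergence theorem states that a sequential training procedure stops almost surely. The argument waits for all optimal bases to appear, and it gives no bound on the number of solves.

The number of optimal bases can grow without bound as scenarios are added, even if only one right-hand side varies. We therefore ask how many solves and pieces are needed for a policy that is feasible and $\epsilon$-optimal on all of $\cB$. We show that neither number need depend on the bases, and we determine both in the worst case.

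\subsection{Relations to Parametric Optimization and Polytope Approximation}
Exact policies rest on the basis decomposition theorem of \citet{WW}. \citet{MRN} sample optimal active sets and control the probability of the undiscovered ones, which is effective when a few active sets carry most of the probability. Approximate multiparametric programming instead interpolates feasible solutions over simplices \citep{BF,JM}, and we use this idea as well. \citet{NRTW} recently obtained multiplicative approximation schemes for a single right-hand-side parameter, and they list several parameters as a further direction. We are not aware of matching upper and lower bounds on the size of an $\epsilon$-optimal policy with several parameters.

Our rule for selecting solves is the maximum-error rule of the sandwich algorithm. \citet{Rote} proved its optimal rate in one dimension. Related schemes in higher dimensions are analyzed by \citet{Kam} and by \citet{LK}, who obtain the optimal rate under regularity assumptions. The exponent $r/2$ for the number of solves is thus familiar. Our analysis allows nonsmooth value functions, inexact solves, and an arbitrary set of candidate points, and its constant $C$ is absolute.

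Bounding the number of pieces is harder, since a triangulation of $N$ points in $\RR^r$ can have on the order of $N^{\lceil r/2\rceil}$ simplices. The closest results concern $\epsilon$-approximation of convex bodies in $\RR^{r+1}$. \citet{NNR} show that $(C/\epsilon)^{r/2}$ vertices suffice, without controlling the other faces. \citet{AAFM} bound the total number of faces by $O(\epsilon^{-r/2})$ for fixed $r$, with an unspecified dependence on $r$. We obtain a regular triangulation with $(Cr/\epsilon)^{r/2}$ simplices for all $r$ and $\epsilon$, and we show that the factor $r^{r/2}$ is necessary. Our construction differs from theirs. It uses the fact that the heights inducing the triangulation need not approximate the value function.

\subsection{Contributions}
Our contributions are the following.
\begin{enumerate}
\item In Section \ref{sec:design}, we give a closed-form PLDC policy with one term per discovered basis that is optimal on the entire cone of each such basis. We then replace the cones by simplices whose number depends only on $r$ and $V/(\gamma\epsilon)$. This triangulation result, Lemma \ref{lem:tri}, is the technical core of the paper.
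\item In Section \ref{sec:2slp}, we prove our main result, Theorem \ref{thm:main}. A sequential procedure stops after at most $(CV/(\gamma\epsilon))^{r/2}$ solves. It returns a PLDC policy with at most $(CrV/(\gamma\epsilon))^{r/2}$ pieces that is $\epsilon$-optimal on all of $\cB$. If solves are restricted to a sample, the policy is still feasible on all of $\cB$, and we bound the probability that it is not $\epsilon$-optimal.
\item In Section \ref{sec:lower}, we prove matching lower bounds. They apply to all piecewise affine policies, continuous or not, and to all adaptive randomized training procedures.
\end{enumerate}

\subsection{A Motivating Example}
A planner divides a supply $b\in[1/2,3/2]$ between two regions and pays for the mismatch with demand:
\[
\min\{\EE|x_1-\tilde\xi_1|+\EE|x_2-\tilde\xi_2|\mid x_1+x_2=b,\ x\ge0\}.
\]
Suppose that each demand has $S$ equally likely values, which cut $[0,1]$ into intervals of length at most $2/S$. The function $v^\star$ is obtained by merging the linear segments of the two costs in order of slope, so each of its pieces on $[0,2]$ has length at most $4/S$. After $n$ solves, the regions with a known optimal basis have total length at most $4n/S$. A guarantee based on those regions therefore needs on the order of $S$ solves. Theorem \ref{thm:main} covers the whole interval with $O(\epsilon^{-1/2})$ solves and pieces, whatever the value of $S$.

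\subsection{Notations and Background}
We write $[L]=\{1,\dots,L\}$ and denote the Euclidean norm by $|\cdot|$. The volume $\omega_r$ of the unit ball in $\RR^r$ satisfies $\omega_r\le(2\pi e/r)^{r/2}$. The polar of $\Omega$ is $\Omega^\circ=\{p\mid\ip{p,z}\le1\ \forall z\in\Omega\}$. A policy has \emph{at most $K$ pieces} if there are affine maps $\phi^1,\dots,\phi^K$ with $\phi(b)\in\{\phi^1(b),\dots,\phi^K(b)\}$ for all $b\in\cB$. We call $L$ in \eqref{eq:pldc} the number of \emph{terms}.

The differential entropy $H$ is concave in the law and satisfies $H(Z/2)=H(Z)-r\ln2$ in $\RR^r$. For a given covariance, it is largest for the Gaussian law. We also use the following classical facts.
\begin{enumerate}[label=F\arabic*.,ref=F\arabic*]
\item\label{f:sant} If a convex body $\Omega\subset\RR^r$ has centroid $0$, then $\vol(\Omega)\vol(\Omega^\circ)\le\omega_r^2$ (the Blaschke--Santal\'o inequality; see \citealp{Sch}).
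\item\label{f:mil} There is an absolute constant $C_0$ such that every such body has an invertible linear image $K$ for which $K$ and $K^\circ$ can each be covered by $C_0^r$ unit balls \citep{MP}.
\item\label{f:fra} Convolutions of log-concave densities are log-concave (Pr\'ekopa's theorem). The value of a log-concave density on $\RR^r$ at its mean is at least $e^{-r}$ times its supremum \citep{Fra}.
\item\label{f:ber} If $Z$ is uniform on a convex body and $\lambda$ is affine and nonnegative on that body, then $\operatorname{Var}\lambda(Z)\le(\EE\lambda(Z))^2$ \citep{Ber}.
\item\label{f:mec} Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\mathsf m$. For measurable $F\ge0$, the expected sum of $F(z_1,\dots,z_j,\Pi)$ over ordered $j$-tuples of distinct points of $\Pi$ equals $\int\EE F(z_1,\dots,z_j,\Pi\cup\{z_1,\dots,z_j\})\,d\mathsf m^j$ (the Mecke formula; see \citealp[Theorem 4.4]{LP}).
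\end{enumerate}

\section{Policy Design}\label{sec:design}
In this section, we build PLDC policies from affine maps defined on separate cells. We use the standard observation that a piecewise linear function on a regular complex becomes convex after adding a large multiple of the convex function that induces the complex (see \citealp{BGH} for a systematic study). The following version does not require the cells to cover the space.

\begin{lemma}\label{lem:glue}
For $\ell\in[L]$, let $\cS^\ell$ be a set, $\psi^\ell$ an affine function, and $\phi^\ell$ an affine map into $\RR^{d_x}$. Suppose that for some $M>0$,
\begin{equation}\label{eq:dom}
\|\phi^j(b)-\phi^\ell(b)\|_\infty\le M\big(\psi^\ell(b)-\psi^j(b)\big)\quad\text{for all } j,\ell\in[L],\ b\in\cS^\ell.
\end{equation}
Then the PLDC policy
\begin{equation}\label{eq:policy}
(\phi(b))_k=\max_{j\in[L]}\big(M\psi^j(b)+\phi^j_k(b)\big)-\max_{j\in[L]}M\psi^j(b)
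\end{equation}
equals $\phi^\ell$ on $\cS^\ell$ for every $\ell$.
\end{lemma}
\begin{proof}
For $b\in\cS^\ell$, inequality \eqref{eq:dom} shows that $j=\ell$ attains both maxima.
\end{proof}

\subsection{Exact Recovery on Discovered Cells}
Consider the linear program $\min\{c^\top x\mid x\in\cX(b)\}$ with $A$ of full row rank, for instance the extensive form of a 2-SLP. Let $B^1,\dots,B^L$ be the optimal bases found so far, and let $x^\ell(b)$ be the basic solution of $B^\ell$, which is linear in $b$. We assume that the nonbasic reduced costs $\bar c^\ell_i$ are positive. This can be arranged by breaking all ties with one small generic perturbation of $c$, since bases that are optimal after a small enough perturbation are also optimal for $c$.

\begin{proposition}\label{prop:exact}
Set $\phi^\ell=x^\ell$ and $\psi^\ell=c^\top x^\ell$. Let $A_i$ be the $i$-th column of $A$ and $e_i$ the $i$-th unit vector. Let $M>0$ be at least $\|x^\ell(A_i)-e_i\|_\infty/\bar c^\ell_i$ for all $\ell$ and all $i\notin B^\ell$. Then policy \eqref{eq:policy} is optimal on each of the cones $\cS^\ell=\{b\mid x^\ell(b)\ge0\}$.
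\end{proposition}
\begin{proof}
Let $b\in\cS^\ell$ and $x=x^\ell(b)\ge0$. Since $b=\sum_ix_iA_i$, we have for every $j$
\[
x^j(b)-x=\sum_{i\notin B^j}x_i\big(x^j(A_i)-e_i\big),\qquad \psi^\ell(b)-\psi^j(b)=\sum_{i\notin B^j}x_i\bar c^j_i.
\]
These identities give \eqref{eq:dom}, and $x$ is optimal at $b$.
\end{proof}

The cone $\cS^\ell$ contains the convex hull of the training points with basis $B^\ell$. Proposition \ref{prop:exact} thus enlarges the region of optimality in Theorem 2.2 of \citet{SG}. It uses the same number of terms and needs no training problem. It still spends one term per basis, and we remove this dependence next.

\subsection{Cells Determined by the Tolerance}
To achieve $\epsilon$-optimality, it is enough to use cells on which a convex upper bound on the cost is almost affine. The next lemma provides few such cells, together with the functions $\psi^\ell$ required by Lemma \ref{lem:glue}.

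\begin{lemma}\label{lem:tri}
Let $\Omega\subset\RR^r$ be a convex body with centroid $0$, and let $g:\Omega\to[0,V]$ be convex. Let $0<\epsilon\le V$ and $0<\gamma<1$. There are $r$-simplices $\cS^1,\dots,\cS^L\subset\Omega$ and affine functions $\psi^1,\dots,\psi^L$, with
\begin{equation}\label{eq:L}
L\le3\Big(\frac{5000\,rV}{\gamma\epsilon}\Big)^{r/2},
\end{equation}
that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item The simplices cover $(1-\gamma)\Omega$.
\item If $a$ is a vertex of $\cS^\ell$, then $\psi^j(a)\le\psi^\ell(a)$ for all $j$, with equality only if $a$ is also a vertex of $\cS^j$.
\item If $b=\sum_i\lambda_ia^i$ is a convex combination of the vertices of some $\cS^\ell$, then $\sum_i\lambda_ig(a^i)\le g(b)+\epsilon$.
\end{enumerate}
\end{lemma}

We take the simplices from the lower convex hull of a Poisson process. The process lies in a band around the graph of an entropic regularization $w$ of a multiple of $g$. A simplex on which $w$ is nearly affine turns out to be one on which $g$ is nearly affine. The expected number of simplices is controlled by the integral of $\sqrt{\det\nabla^2\Lambda}$, where $\Lambda$ is the conjugate of $w$, and a volume argument bounds this integral. The complete proof is in Appendix \ref{app:tri}.

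\begin{theorem}\label{thm:policy}
In the setting of Lemma \ref{lem:tri}, suppose that for every $a\in\Omega$ we have a point $x(a)\in\cX(a)$ with $f(x(a))\le g(a)$. Then there is a PLDC policy $\phi$ with $L$ terms and at most $L$ pieces on $(1-\gamma)\Omega$, where $L$ satisfies \eqref{eq:L}, such that
\[
\phi(b)\in\cX(b)\quad\text{and}\quad f(\phi(b))\le g(b)+\epsilon\qquad\text{for all } b\in(1-\gamma)\Omega.
\]
\end{theorem}
\begin{proof}
\textbf{Representation.} Let $\phi^\ell$ be the affine map that equals $x(a)$ at each vertex $a$ of $\cS^\ell$. At such a vertex, property (ii) gives either $\psi^j(a)<\psi^\ell(a)$, or else $\psi^j(a)=\psi^\ell(a)$ and $\phi^j(a)=\phi^\ell(a)$. Hence \eqref{eq:dom} holds at all vertices once $M$ is large. Its left side is convex and its right side is affine, so it holds throughout $\cS^\ell$. By Lemma \ref{lem:glue}, policy \eqref{eq:policy} equals $\phi^\ell$ on $\cS^\ell$.

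\textbf{Policy properties.} By (i), every $b\in(1-\gamma)\Omega$ is a convex combination $\sum_i\lambda_ia^i$ of the vertices of some $\cS^\ell$. Thus $\phi(b)=\sum_i\lambda_ix(a^i)\in\cX(b)$. Convexity of $f$ and (iii) give $f(\phi(b))\le\sum_i\lambda_ig(a^i)\le g(b)+\epsilon$.
\end{proof}

\section{PLDC Policy for Two-Stage Stochastic Linear Programming}\label{sec:2slp}
We now obtain the inputs $g$ and $x(\cdot)$ of Theorem \ref{thm:policy} from a small number of solves. The right-hand sides lie in an affine space of dimension $r\ge1$, which we identify with $\RR^r$ through affine coordinates. For example, $r$ may be the number of perturbed constraints. We fix $0<\epsilon\le V$ and make the following assumptions.
\begin{enumerate}[label=A\arabic*.,ref=A\arabic*]
\item\label{a:margin} There are a full-dimensional polytope $\Omega\subset\RR^r$, whose centroid we take as the origin, and a number $\gamma\in(0,1)$ with $\cB\subset(1-\gamma)\Omega$.
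\item\label{a:range} After adding a constant to $f$, we have $v^\star\ge0$ on $\Omega$. For each vertex $a$ of $\Omega$, we know a point $x^a\in\cX(a)$ with $f(x^a)\le V$.
\item\label{a:solve} A \emph{solve} at $b$ returns a point $x\in\cX(b)$, a number $\zeta\ge f(x)$, and an affine function $l$ such that $l\le v^\star$ on $\Omega$ and $\zeta-l(b)\le\epsilon/32$. The output is a fixed measurable function of $b$.
\end{enumerate}
If $V$ bounds the range of $f$ over all decisions that are feasible for some $b\in\Omega$, then the points $x^a$ can be found from the first-stage constraints alone. The L-shaped method, stopped at gap $\epsilon/32$, satisfies \ref{a:solve}. There, $l$ is the objective value of an optimal dual solution of the final master problem, viewed as a function of $b$. We require neither nondegeneracy, nor basis information, nor a finite scenario set.

\subsection{Description of the Upper and Lower Models}
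Let $(x^s,\zeta^s,l^s)$ be the output of the solve at $b^s$ in round $s$. At the start of round $t$, we define on $\Omega$
\begin{subequations}\label{eq:models}
\begin{align}
\lo^t(b)&=\max\{0,l^1(b),\dots,l^{t-1}(b)\},\\
\up^t(b)&=\min_{\lambda}\Big\{\sum_{s<t}\lambda_s\zeta^s+V\sum_a\lambda_a\ \Big|\ \sum_{s<t}\lambda_sb^s+\sum_a\lambda_aa=b\Big\}.\label{eq:upper}
\end{align}
\end{subequations}
Here $a$ runs over the vertices of $\Omega$, and the weights $\lambda$ are nonnegative and sum to one. An optimal $\lambda$ yields the decision $\bar x^t(b)=\sum_s\lambda_sx^s+\sum_a\lambda_ax^a$. This decision lies in $\cX(b)$ and costs at most $\up^t(b)$. Both models are convex and polyhedral, and
\[
0\le\lo^t\le v^\star\le\up^t\le V.
\]
Evaluating them does not involve the second stage.

\subsection{Sequential Procedure for Policy Design}
Algorithm \ref{alg} selects its solves from a nonempty compact \emph{pool} $\widehat\cB\subset\cB$. The pool may be $\cB$ itself or a sample of observed right-hand sides. Each round solves only the instance at which the two models are farthest apart.

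\begin{algorithm}[ht]
\caption{Sequential Procedure for a PLDC Policy}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} pool $\widehat\cB$, tolerance $\epsilon$, and the data in \ref{a:margin}--\ref{a:range}. Set $t=1$.
\State\label{st:gap} Compute $G_t=\max_{b\in\widehat\cB}\big(\up^t(b)-\lo^t(b)\big)$. Let $b^t$ be the lexicographically smallest maximizer.
\State If $G_t>\epsilon/2$, solve at $b^t$, set $t\leftarrow t+1$, and go to step \ref{st:gap}.
\State\label{st:tri} Apply Theorem \ref{thm:policy} with $g=\up^t$, $x(\cdot)=\bar x^t(\cdot)$, and tolerance $\epsilon/2$.
\State \textbf{Output:} the policy $\phi$ and the certified set $\cK=\{b\in\cB\mid\up^t(b)-\lo^t(b)\le\epsilon/2\}$.
\end{algorithmic}
\end{algorithm}

We can now state the main result. Its proof is in Appendix \ref{app:main}.

\begin{theorem}[Convergence Independent of the Number of Bases]\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Under \ref{a:margin}--\ref{a:solve}, for every pool, Algorithm \ref{alg} stops after at most
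\[
N=\Big\lfloor\Big(\frac{CV}{\gamma\epsilon}\Big)^{r/2}\Big\rfloor
\]
solves. It returns a PLDC policy $\phi$ with at most $\big(CrV/(\gamma\epsilon)\big)^{r/2}$ terms and at most that many pieces. Moreover, the following hold.
\begin{enumerate}
\item The policy is feasible at every $b\in\cB$.
\item The policy is $\epsilon$-optimal on $\cK$, and $\cK\supset\widehat\cB$. In particular, it is $\epsilon$-optimal on all of $\cB$ when $\widehat\cB=\cB$.
\item Let $\QQ$ be any distribution on $\cB$, and let $\rho,\mu\in(0,1)$. If the pool consists of $n\ge(5N+2\ln(1/\mu))/\rho$ independent draws from $\QQ$, then $\QQ(\cK)\ge1-\rho$ with probability at least $1-\mu$.
\end{enumerate}
\end{theorem}

In part 3, the number of solves does not grow as $\rho$ and $\mu$ decrease. Only the pool of unsolved right-hand sides grows. Three remarks explain the scope of the theorem.

\begin{remark}
The margin in \ref{a:margin} is not assumed by \citet{SG}, but no bound of this kind holds without it. Let $\cB=\Omega$ be a polygon with vertices $a^1,\dots,a^J$, let $f=0$, and let $\cX(b)=\{x\ge0\mid\sum_jx_ja^j=b,\ \sum_jx_j=1\}$. The only feasible decision at $a^j$ is $e_j$. An affine image of the plane contains at most three of the $e_j$, so feasibility alone requires $J/3$ pieces.
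\end{remark}

\begin{remark}
Known optimal bases can still be used exactly. In Proposition \ref{prop:exact}, let $j$ maximize $\psi^j(b)$. By \eqref{eq:dom}, $b$ lies in a discovered cone if and only if $x^j(b)\ge0$. One can return the exact solution in that case and use the policy of Theorem \ref{thm:main} otherwise.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} counts solves and pieces, and it does not bound the remaining offline work. For a finite pool, step \ref{st:gap} requires one linear program \eqref{eq:upper} per pool point. For an infinite pool, it is a nonconvex problem. Step \ref{st:tri} uses no solves. It is a finite computation, because the conditions of Lemma \ref{lem:tri} are semialgebraic for polyhedral $g$ and $\Omega$, but we do not claim that it is efficient.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now show that the bounds in Theorem \ref{thm:main} are sharp. Let $\Omega=[-1,1]^r$ and $\cB=[-1/2,1/2]^r$, so that $\gamma=1/2$. A training procedure knows the first-stage constraints and learns about $f$ only through solves. We allow a solve at $b$ to reveal $f$ on an arbitrarily small neighborhood of the entire set $\cX(b)$. This determines all optimal solutions and every cut that supports $f$ at a point of $\cX(b)$.

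\begin{theorem}\label{thm:lower}
Let $r\ge1$, $0<\epsilon\le V/6$, and $c_0=10^{-5}$. The following statements hold for 2-SLPs that satisfy \ref{a:margin}--\ref{a:range}.
\begin{enumerate}
\item There is an instance for which every policy that is $\epsilon$-optimal on at least half the volume of $\cB$ has at least $(c_0rV/\epsilon)^{r/2}$ pieces. For the same instance, every policy \eqref{eq:pldc} that is $\epsilon$-optimal on $\cB$ has at least $(c_0V/\epsilon)^{r/2}$ terms.
\item There is a distribution $\QQ$ on $\cB$ with the following property. For every adaptive randomized procedure that makes at most $(c_0V/\epsilon)^{r/2}$ solves in $\Omega$, there is an instance on which its policy fails to be $\epsilon$-optimal at $b\sim\QQ$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Together, Theorems \ref{thm:main} and \ref{thm:lower} show that the worst-case numbers of solves and pieces on the box are
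\[
\big(\Theta(V/\epsilon)\big)^{r/2}\qquad\text{and}\qquad\big(\Theta(rV/\epsilon)\big)^{r/2},
\]
with absolute implied constants. The worst-case number of terms has order $(V/\epsilon)^{r/2}$ for each fixed $r$.

\section{Conclusion}
We have shown that a PLDC policy can be feasible and $\epsilon$-optimal for all right-hand sides of interest without discovering the optimal bases of the 2-SLP. The numbers of solves and pieces depend only on the number of varying right-hand sides, the margin, and the relative tolerance. Both are optimal in the tolerance and the dimension simultaneously.

Several questions remain. We have not determined the best dependence on $\gamma$, or whether the factor $r^{r/2}$ is also necessary for the number of terms. We have not analyzed the statistical stopping rules of stochastic decomposition, which do not directly supply the certificate in \ref{a:solve}. An efficient construction of the triangulation would be needed for practical use.

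\begin{thebibliography}{99}
\bibitem[Arya et~al.(2022)]{AAFM} Arya, R., Arya, S., da Fonseca, G.~D., and Mount, D.~M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Trans. Algorithms}, 18. arXiv:1910.14459.
\bibitem[Bemporad and Filippi(2006)]{BF} Bemporad, A. and Filippi, C. (2006). An algorithm for approximate multiparametric convex programming. \emph{Comput. Optim. Appl.}, 35:87--108.
\bibitem[Berwald(1947)]{Ber} Berwald, L. (1947). Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen. \emph{Acta Math.}, 79:17--37.
\bibitem[Bousquet et~al.(2020)]{BHMZ} Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}.
\bibitem[Brandenburg et~al.(2025)]{BGH} Brandenburg, M.-C., Grillo, M., and Hertrich, C. (2025). Decomposition polyhedra of piecewise linear functions. In \emph{ICLR}. arXiv:2410.04907.
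\bibitem[Bronshtein and Ivanov(1975)]{BI} Bronshtein, E.~M. and Ivanov, L.~D. (1975). The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16:852--853.
\bibitem[Bubeck and Eldan(2015)]{BE} Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{Conference on Learning Theory}.
\bibitem[Cover and Zhang(1994)]{CZ} Cover, T.~M. and Zhang, Z. (1994). On the maximum entropy of the sum of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 40:1244--1246.
\bibitem[Fradelizi(1997)]{Fra} Fradelizi, M. (1997). Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69:515--522.
\bibitem[Gusakova et~al.(2021)]{GKT} Gusakova, A., Kabluchko, Z., and Th\"ale, C. (2021). The $\beta$-Delaunay tessellation II: The Gaussian limit tessellation. arXiv:2101.11316.
\bibitem[Jones and Morari(2010)]{JM} Jones, C.~N. and Morari, M. (2010). Polytopic approximation of explicit model predictive controllers. \emph{IEEE Trans. Automat. Control}, 55:2542--2553.
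\bibitem[Kamenev(1992)]{Kam} Kamenev, G.~K. (1992). A class of adaptive algorithms for approximating convex bodies by polyhedra. \emph{Comput. Math. Math. Phys.}, 32.
\bibitem[Klartag(2006)]{Kla} Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.}, 16:1274--1290.
\bibitem[Lammel and K\"ufer(2023)]{LK} Lammel, I. and K\"ufer, K.-H. (2023). The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online.
\bibitem[Last and Penrose(2017)]{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[Milman and Pajor(2000)]{MP} Milman, V.~D. and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.}, 152:314--335.
\bibitem[Misra et~al.(2022)]{MRN} Misra, S., Roald, L., and Ng, Y. (2022). Learning for constrained optimization: Identifying optimal active constraint sets. \emph{INFORMS J. Comput.}, 34.
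\bibitem[Nasz\'odi et~al.(2020)]{NNR} Nasz\'odi, M., Nazarov, F., and Ryabogin, D. (2020). Fine approximation of convex bodies by polytopes. \emph{Amer. J. Math.}, 142. arXiv:1705.01867.
\bibitem[Nemesch et~al.(2026)]{NRTW} Nemesch, L., Ruzika, S., Thielen, C., and Wittmann, A. (2026). Approximation algorithms for right-hand-side parametric linear programming problems. arXiv:2611.09378.
\bibitem[Rote(1992)]{Rote} Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48:337--361.
\bibitem[Schneider(2014)]{Sch} Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press.
\bibitem[Sharma and Gangammanavar(2026)]{SG} Sharma, C. and Gangammanavar, H. (2026). Data-driven policies for two-stage stochastic linear programs. arXiv:2603.12805.
\bibitem[Walkup and Wets(1969)]{WW} Walkup, D.~W. and Wets, R.~J.-B. (1969). Lifting projections of convex polyhedra. \emph{Pacific J. Math.}, 28:465--475.
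\end{thebibliography}

\appendix
\section*{Appendix: Omitted Proofs}

\section{Proof of Lemma \ref{lem:tri}}\label{app:tri}
Three ingredients have precedents. The function $w$ below is a variant of the entropic barrier of \citet{BE}. Poisson heights with exponential intensity define the Gaussian--Delaunay tessellation of \citet{GKT}. Integrating the Hessian determinant of a log-Laplace transform is a device of \citet{Kla}.

\medskip\noindent\textbf{Step 1: Entropic regularization.}
Put $\tau=\epsilon/(17r)$. Let $\hat g=g/\tau$ on $\Omega$ and $\hat g=+\infty$ elsewhere. For $p\in\RR^r$, define
\[
\Lambda(p)=2\ln\int e^{\ip{p,y}/2-\hat g(y)}\,dy,\qquad \nu_p(y)=e^{\ip{p,y}/2-\hat g(y)-\Lambda(p)/2}.
\]
Let $Y$ and $Y'$ be independent with density $\nu_p$, and let $X_p=(Y+Y')/2$. The density of $X_p$ is
\[
\varrho_p(b)=m(b)e^{\ip{p,b}-\Lambda(p)},\qquad\text{where } m(b)=2^r\int e^{-\hat g(b+z)-\hat g(b-z)}\,dz.
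\]
It is log-concave by \ref{f:fra}. Differentiation gives $\nabla\Lambda(p)=\EE Y=\EE X_p$ and $\nabla^2\Lambda(p)=\operatorname{Cov}X_p\succ0$. For $b\in\operatorname{int}\Omega$, the function $\ip{p,b}-\Lambda(p)$ tends to $-\infty$ as $|p|\to\infty$. Hence $\nabla\Lambda$ is a bijection from $\RR^r$ onto $\operatorname{int}\Omega$. Define
\[
w(b)=\sup_p\{\ip{p,b}-\Lambda(p)\},\qquad D_p(b)=w(b)+\Lambda(p)-\ip{p,b}\ge0.
\]
Both functions are convex in $b$ and finite on $\operatorname{int}\Omega$, and $D_p(\EE X_p)=0$.

Let $Z$ have a bounded density on $\Omega$ and mean $b$. Its relative entropy with respect to $\nu_p$ satisfies
\[
0\le2\operatorname{KL}(Z\|\nu_p)=2\big(\EE\hat g(Z)-H(Z)\big)-\ip{p,b}+\Lambda(p)
\]
for every $p$. It follows that
\begin{equation}\label{eq:var}
w(b)\le2\big(\EE\hat g(Z)-H(Z)\big)\qquad\text{and}\qquad D_p(b)\le2\operatorname{KL}(Z\|\nu_p).
\end{equation}
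Equality holds for the random vector $Z_b$ with density $\nu_{p'}$, where $\nabla\Lambda(p')=b$.

Let $b=\sum_i\lambda_ia^i$ be a convex combination of points of $\operatorname{int}\Omega$, and let $Z$ be the mixture of the $Z_{a^i}$ with weights $\lambda_i$. Applying \eqref{eq:var} to $(Z+b)/2$ and using convexity of $\hat g$, we get
\[
w(b)\le2\big(\EE\hat g(Z)-H(Z)\big)-\big(\EE\hat g(Z)-\hat g(b)\big)+2r\ln2.
\]
The first term on the right is at most $\sum_i\lambda_iw(a^i)$ by concavity of entropy. Also, $\EE\hat g(Z)\ge\sum_i\lambda_i\hat g(a^i)$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:flat}
\sum_i\lambda_i\hat g(a^i)-\hat g(b)\le\sum_i\lambda_iw(a^i)-w(b)+2r.
\end{equation}
Next, let $b\in\operatorname{int}\Omega$ and $z\in\Omega$. Applying \eqref{eq:var} to $(Z_b+z)/2$ and using $0\le\hat g\le V/\tau$ on $\Omega$, we get
\begin{equation}\label{eq:growth}
w\big((b+z)/2\big)\le w(b)+V/\tau+2r.
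\end{equation}

\medskip\noindent\textbf{Step 2: The size of $D_p(X_p)$.}
Given $X_p=b$, the vector $Y$ has mean $b$ by symmetry. By \eqref{eq:var}, $\EE D_p(X_p)$ is therefore at most twice the mutual information of $X_p$ and $Y$. This information equals $H(X_p)-H(Y')+r\ln2$. As in \citet{CZ}, log-concavity gives
\[
H(X_p)\le-\EE\ln\nu_p(X_p)\le-\EE\ln\nu_p(Y')=H(Y').
\]
Hence $\EE D_p(X_p)\le2r\ln2$, and Markov's inequality yields
\begin{equation}\label{eq:half}
\PP(D_p(X_p)\le3r)\ge1/2.
\end{equation}
For $\theta\in(0,1]$, the map $b\mapsto b'=(1-\theta)\EE X_p+\theta b$ sends $\{D_p\le3r\}$ into $\{D_p\le3r\theta\}$ and scales volume by $\theta^r$. By \ref{f:fra}, $\varrho_p(b')\ge\varrho_p(\EE X_p)^{1-\theta}\varrho_p(b)^\theta\ge e^{-r}\varrho_p(b)$. Thus
\begin{equation}\label{eq:small}
\PP(D_p(X_p)\le3r\theta)\ge\tfrac12(\theta/e)^r.
\end{equation}

\medskip\noindent\textbf{Step 3: The Poisson process.}
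Define a nondecreasing function $\kappa$ on $(-\infty,12r)$ by
\[
\kappa(u)=\begin{cases}0,&u<-3r,\\ \max\big\{1,\ \big(r/(12r-u)\big)^{r+2}\big\},&-3r\le u<12r.\end{cases}
\]
Let $\Pi$ be a Poisson process on $\{(b,t)\mid b\in\operatorname{int}\Omega,\ -3r\le t-w(b)<12r\}$ with the $\sigma$-finite intensity
\[
m(b)\,e^t\,\kappa(t-w(b))\,db\,dt.
\]
We call $b$ the \emph{site} of the point $(b,t)$. Almost surely, any $r+1$ sites are affinely independent and no $r+2$ points lie on a hyperplane.

We write affine functions as $\psi_{p,s}(b)=\ip{p,b}-\Lambda(p)+s$, so that $\psi_{p,s}-w=s-D_p$. For $s<12r$, the intensity at $(b,\psi_{p,s}(b))$ is $e^s\varrho_p(b)\kappa(s-D_p(b))$. The expected number of points below the graph of $\psi_{p,s}$ is therefore
\[
I_p(s)=\int_{-\infty}^se^u\,\EE\,\kappa\big(u-D_p(X_p)\big)\,du.
\]
We claim that
\begin{equation}\label{eq:mass}
I_p(s)\ge\frac{e^s-1}{2}\quad(s<12r),\qquad I_p(12r-r\theta)\ge\frac{50^r}{\theta}\quad(0<\theta\le1).
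\end{equation}
The first bound is trivial for $s\le0$. For $s>0$, it follows from \eqref{eq:half} by integrating over $u\in[0,s]$. For the second, restrict to $u\in[12r-2r\theta,12r-r\theta]$ and to the event $D_p(X_p)\le r\theta$. There, $\kappa\ge(3\theta)^{-r-2}$ and $e^u\ge e^{10r}$. By \eqref{eq:small},
\[
I_p(12r-r\theta)\ge r\theta\,e^{10r}(3\theta)^{-r-2}\cdot\frac12\Big(\frac{\theta}{3e}\Big)^r=\frac{r}{18\,\theta}\Big(\frac{e^9}{9}\Big)^r\ge\frac{50^r}{\theta},
\]
since $e^9/9>900$.

\medskip\noindent\textbf{Step 4: The lower hull.}
Define
\[
s(p)=\inf_{(a,t)\in\Pi}\{t-\ip{p,a}+\Lambda(p)\}.
\]
Thus $\psi_{p,s(p)}$ is the highest affine function of slope $p$ with no point of $\Pi$ below its graph. Each term in the infimum equals $t-w(a)+D_p(a)\ge-3r$. Each is also Lipschitz in $p$ with constant $\operatorname{diam}\Omega$, and hence so is $s$.

By \eqref{eq:mass}, $\PP(s(p)>12r-r\theta)\le e^{-1/\theta}$. A fixed ball of slopes has a net of mesh $r\theta/(2\operatorname{diam}\Omega)$ with $O(\theta^{-r})$ points. So $s$ exceeds $12r-r\theta/2$ somewhere on the ball with probability $O(\theta^{-r}e^{-1/\theta})$. Letting $\theta\to0$, we find that almost surely the supremum of $s$ on every ball is less than $12r$.

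Fix a ball of slopes and a rational $s_1<12r$. A point $(a,t)$ whose term is at most $s_1$ for some $p$ in the ball satisfies $t-w(a)\le s_1$, and its height $t$ is bounded above by a constant. This region has finite intensity. Consequently, almost surely, $s$ is a minimum of finitely many terms on every ball.

Let $\psi=\sup_p\psi_{p,s(p)}$. This function is convex, it satisfies $\psi(a)\le t$ for all $(a,t)\in\Pi$, and
\[
w-3r\le\psi\le w+12r.
\]
Take $b\in(1-\gamma)\Omega$ and $p\in\partial\psi(b)$. For $z\in\Omega$ we have $b+\gamma z\in\Omega$, so \eqref{eq:growth} gives
\[
\tfrac\gamma2\ip{p,z}\le\psi(b+\gamma z/2)-\psi(b)\le V/\tau+17r\le2V/\tau.
\]
Hence $p$ belongs to
\[
P:=\frac{68\,rV}{\gamma\epsilon}\,\Omega^\circ.
\]
The affine function of slope $p$ that supports $\psi$ at $b$ has no point of $\Pi$ below its graph. It is thus at most $\psi_{p,s(p)}$, which is at most $\psi$, and so the two affine functions coincide. It follows that $p$ maximizes
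\[
p'\mapsto\psi_{p',s(p')}(b)=\min_{(a,t)\in\Pi}\{t+\ip{p',b-a}\}.
\]
Near $p$, this is a minimum of finitely many affine functions. The optimality condition says that $b$ is a convex combination of the sites of the points on the graph of $\psi_{p,s(p)}$.

Call a set of $r+1$ points of $\Pi$ a \emph{facet} if it lies on the graph of some $\psi_{p,s}$ with $p\in P$ and $s<12r$, and no point of $\Pi$ lies below that graph. The convex hulls of $r$ or fewer sites form a countable family of null sets. Therefore the simplices spanned by the sites of the facets cover almost all of $(1-\gamma)\Omega$.

\medskip\noindent\textbf{Step 5: Counting facets.}
Let $L$ be the number of facets. We apply \ref{f:mec} to points $(a^0,t^0),\dots,(a^r,t^r)$. For fixed sites, we change variables from $(t^0,\dots,t^r)$ to $(p,s)$ through $t^i=\psi_{p,s}(a^i)$. The Jacobian matrix has rows $(a^i-\nabla\Lambda(p),1)$. Its absolute determinant equals that of the matrix with rows $(a^i,1)$, which we denote by $\Delta(a^0,\dots,a^r)$. The probability that no point lies below the graph is $e^{-I_p(s)}$. With independent copies $X^0,\dots,X^r$ of $X_p$, we obtain
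\[
\EE L=\frac1{(r+1)!}\int_P\int_{-\infty}^{12r}e^{(r+1)s-I_p(s)}\,\EE\Big[\Delta(X^0,\dots,X^r)\prod_{i=0}^r\kappa\big(s-D_p(X^i)\big)\Big]ds\,dp.
\]
The product is at most $\kappa(s)^{r+1}$. Expanding the determinant gives $\EE\Delta^2=(r+1)!\det\operatorname{Cov}X_p$. Hence
\begin{equation}\label{eq:count}
\EE L\le\frac1{\sqrt{(r+1)!}}\int_P\sqrt{\det\nabla^2\Lambda(p)}\ \int_{-\infty}^{12r}\big(e^s\kappa(s)\big)^{r+1}e^{-I_p(s)}\,ds\,dp.
\end{equation}
For $s\le11r$ we have $\kappa(s)\le1$. By \eqref{eq:mass}, this range contributes at most
\[
e^{1/2}\int_0^\infty y^re^{-y/2}\,dy=e^{1/2}\,2^{r+1}r!
\]
to the inner integral. For $s=12r-r\theta$ with $0<\theta<1$, the logarithm of the integrand is at most
\[
12r(r+1)+(r+1)(r+2)\ln\frac1\theta-\frac{50^r}\theta\le\frac{(r+1)(13r+2)-50^r}{\theta}\le0.
\]
This range contributes at most $r$. The inner integral is therefore at most $2^{r+2}r!$.

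Since $\nabla\Lambda$ is injective with values in $\Omega$, we have $\int_P\det\nabla^2\Lambda\le\vol(\Omega)$. The Cauchy--Schwarz inequality and \ref{f:sant} give
\[
\int_P\sqrt{\det\nabla^2\Lambda}\le\sqrt{\vol(P)\vol(\Omega)}\le\omega_r\Big(\frac{68\,rV}{\gamma\epsilon}\Big)^{r/2}.
\]
We substitute these bounds into \eqref{eq:count} and use $\sqrt{r!}\,\omega_r\le(2\pi e)^{r/2}$. The result is
\[
\EE L\le\frac4{\sqrt{r+1}}\Big(\frac{544\pi e\,rV}{\gamma\epsilon}\Big)^{r/2}\le3\Big(\frac{5000\,rV}{\gamma\epsilon}\Big)^{r/2}.
\]

\medskip\noindent\textbf{Step 6: Verification of (i)--(iii).}
Fix a realization that satisfies \eqref{eq:L} and all the almost sure statements above. For the $\ell$-th facet, let $\cS^\ell$ be the simplex spanned by its sites and $\psi^\ell$ its affine function. The union of the simplices is closed and contains almost all of $(1-\gamma)\Omega$, which proves (i). Property (ii) holds because the graph of $\psi^j$ has no point of $\Pi$ below it and exactly $r+1$ points on it. Finally, let a facet consist of the points $(a^i,t^i)$, and let $b=\sum_i\lambda_ia^i$. Then
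\[
\sum_i\lambda_iw(a^i)\le\sum_i\lambda_it^i+3r=\psi^\ell(b)+3r\le w(b)+15r.
\]
By \eqref{eq:flat}, $\sum_i\lambda_ig(a^i)-g(b)\le17r\tau=\epsilon$, which is (iii). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We begin with a packing bound. Adding a point to its slope is the device of \citet{BI}, and \ref{f:mil} makes the constant absolute.

\begin{lemma}\label{lem:pack}
Let $0<\theta\le1$. A family of pairs $(b^i,p^i)\in\Omega\times\Omega^\circ$ with $\ip{p^i-p^j,b^i-b^j}\ge\theta$ for all $i\ne j$ has at most $(9C_0^4/\theta)^{r/2}$ members.
\end{lemma}
\begin{proof}
Apply the linear map of \ref{f:mil} to the $b^i$ and its inverse transpose to the $p^i$. This preserves the inner products. Split the pairs into at most $C_0^{2r}$ classes according to the unit balls that contain $b^i$ and $p^i$. Within a class, the points $y^i=b^i+p^i$ lie in a ball of radius $2$, and
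\[
|y^i-y^j|^2\ge4\ip{p^i-p^j,b^i-b^j}\ge4\theta.
\]
The open balls of radius $\sqrt\theta$ around these points are disjoint and lie in a ball of radius $3$. Each class thus has at most $(9/\theta)^{r/2}$ members.
\end{proof}

\noindent\textbf{Number of solves.}
Put $\delta=\epsilon/32$. By \ref{a:solve}, we have $l^s(b^s)\ge v^\star(b^s)-\delta$, and $\up^t(b^s)\le v^\star(b^s)+\delta$ for $t>s$. Fix an integer $j\ge0$, put $G=2^j\epsilon/2$, and consider the rounds with $G<G_t\le2G$. Note that $\delta\le G/16$. Call such a round \emph{outer} if $v^\star(b^t)-\lo^t(b^t)\ge G_t/4$, and \emph{inner} otherwise. An inner round satisfies $\up^t(b^t)-v^\star(b^t)>3G_t/4$.

In an outer round, let $u^t=l^t$. In an inner round, let $u^t$ be an affine function that supports $\up^t$ at $b^t$. Let $p^t$ be the slope of $u^t$. In both cases, $u^t\le V$ on $\Omega$ and $u^t(b^t)\ge-\delta\ge-V$. Since $b^t+\gamma\Omega\subset\Omega$, we get $p^t\in(2V/\gamma)\Omega^\circ$.

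For two outer rounds $s<t$, we have $l^s\le\lo^t$ and $l^t\le v^\star$. Therefore
\[
(u^t-u^s)(b^t)\ge G/4-\delta,\qquad (u^t-u^s)(b^s)\le\delta.
\]
Subtracting gives $\ip{p^t-p^s,b^t-b^s}\ge G/4-2\delta\ge G/8$.

For two inner rounds $s<t$, we have $\up^s(b^t)\le v^\star(b^t)+G_s$, because $b^t$ is in the pool. Therefore
\begin{align*}
(u^t-u^s)(b^t)&\ge\up^t(b^t)-\up^s(b^t)\ge3G_t/4-G_s,\\
(u^t-u^s)(b^s)&\le\up^t(b^s)-\up^s(b^s)\le\delta-3G_s/4.
\end{align*}
Subtracting gives $\ip{p^t-p^s,b^t-b^s}\ge3G_t/4-G_s/4-\delta\ge G/8$.

We apply Lemma \ref{lem:pack} to each type of round, with the pairs $(b^t,\gamma p^t/(2V))$ and $\theta=\gamma G/(16V)$. If any such round exists, then $G<V$ and so $\theta\le1$. Summing over $j$, the number of solves is at most
\[
\sum_{j\ge0}2\Big(\frac{288\,C_0^4V}{2^j\gamma\epsilon}\Big)^{r/2}\le7\Big(\frac{288\,C_0^4V}{\gamma\epsilon}\Big)^{r/2}.
\]
It is therefore at most $N$ when $C\ge49\cdot288\,C_0^4$.

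\medskip\noindent\textbf{Size of the policy and proof of parts 1 and 2.}
Let $t$ be the final round. Theorem \ref{thm:policy} with tolerance $\epsilon/2$ gives at most $3(10^4rV/(\gamma\epsilon))^{r/2}$ terms and pieces. This is within the stated bound when $C\ge9\cdot10^4$. The same theorem shows that $\phi$ is feasible on $\cB$ and that $f(\phi(b))\le\up^t(b)+\epsilon/2$ there. For $b\in\cK$, the right side is at most $\lo^t(b)+\epsilon\le v^\star(b)+\epsilon$. The stopping rule gives $\widehat\cB\subset\cK$.

\medskip\noindent\textbf{Proof of part 3.}
We follow the argument of \citet{BHMZ} for stable compression schemes. Deleting pool points that are never solved changes neither the solves nor the round at which the procedure stops. Hence it does not change $\cK$.

Partition the sample indices into $2N$ fixed blocks, each of size at least $\lfloor n/(2N)\rfloor$. For a set $J$ of $N$ blocks, let $\cK_J$ be the certified set obtained from the points in those blocks alone. At most $N$ points are solved, so $\cK=\cK_J$ for some $J$. This set contains all points of the other $N$ blocks, of which there are at least $n/2-N$.

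For a fixed $J$, those points are independent of $\cK_J$. The probability that $\cK_J$ contains all of them while $\QQ(\cK_J)<1-\rho$ is at most $e^{-\rho(n/2-N)}$. There are at most $4^N$ choices of $J$, so
\[
\PP\big(\QQ(\cK)<1-\rho\big)\le\exp\big(N\ln4+N-\rho n/2\big)\le\mu.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\noindent\textbf{Proof of part 1.}
Let $\{a^j\}$ be a finite grid in $\Omega$, fine enough that every $b\in\Omega$ is a convex combination of grid points within distance $\sqrt{r\epsilon/V}$ of $b$. The first-stage decision is $x=(\lambda,x_0)\ge0$, subject to
\[
\sum_j\lambda_ja^j=b,\qquad\sum_j\lambda_j=1,\qquad x_0=\sum_j\lambda_j|a^j|^2.
\]
The recourse cost is zero, and $f(x)=Vx_0/r\in[0,V]$. A feasible decision satisfies $x_0=|b|^2+\sum_j\lambda_j|a^j-b|^2$. Hence $v^\star(b)\le V|b|^2/r+\epsilon$, and every $\epsilon$-optimal decision satisfies
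\begin{equation}\label{eq:spread}
0\le x_0-|b|^2=\sum_j\lambda_j|a^j-b|^2\le\sigma^2:=2r\epsilon/V.
\end{equation}

Fix one affine map $b\mapsto(\lambda(b),x_0(b))$, and let $S\subset\cB$ be the set on which it is $\epsilon$-optimal. We bound $\vol(S)$, and we may assume that it is positive. The equality constraints then hold for all $b\in\RR^r$. The gradients $d^j=\nabla\lambda_j$ thus satisfy
\begin{equation}\label{eq:ident}
\sum_j(a^j-z)(d^j)^\top=I\qquad\text{for every } z\in\RR^r.
\end{equation}
In particular, $\|\lambda(b)-\lambda(b')\|_1$ is a norm of $b-b'$, and $S$ has diameter at most $2$ in this norm. By the usual volume argument, $S$ is covered by at most $5^r$ balls of radius $1$ in this norm with centers in $S$.

Let $z$ be one of the centers, and let $b\in S$ lie in its ball. Then $\sum_j\min\{\lambda_j(b),\lambda_j(z)\}\ge1/2$. By \eqref{eq:spread} and the Cauchy--Schwarz inequality, $\sum_j\lambda_j(b)|a^j-b|\le\sigma$, and the same holds for $z$. The triangle inequality gives $|b-z|/2\le2\sigma$. Therefore $b$ lies in the compact convex set
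\[
K=\Big\{b'\ \Big|\ \lambda(b')\ge0,\ \sum_j\lambda_j(b')|a^j-z|\le5\sigma\Big\}.
\]
Suppose that $K$ has positive volume. Let $\bar b\in K$ and $\Sigma$ be the mean and covariance of the uniform law on $K$. Fact \ref{f:ber} gives $|\Sigma^{1/2}d^j|\le\lambda_j(\bar b)$. By \eqref{eq:ident},
\[
\operatorname{tr}\Sigma^{1/2}=\sum_j\ip{a^j-z,\Sigma^{1/2}d^j}\le\sum_j\lambda_j(\bar b)|a^j-z|\le5\sigma.
\]
The Gaussian entropy bound and the arithmetic--geometric mean inequality yield
\[
\vol(K)\le(2\pi e)^{r/2}\det\Sigma^{1/2}\le(2\pi e)^{r/2}(5\sigma/r)^r.
\]
Summing over the centers gives $\vol(S)\le(2500\pi e\,\epsilon/(rV))^{r/2}$. Since $\vol(\cB)=1$, covering half of $\cB$ requires at least
\[
\frac12\Big(\frac{rV}{2500\pi e\,\epsilon}\Big)^{r/2}\ge\Big(\frac{c_0rV}{\epsilon}\Big)^{r/2}
\]
affine maps.

Now let a policy \eqref{eq:pldc} be $\epsilon$-optimal on $\cB$, and consider its coordinate $x_0$. This coordinate is concave on each of the at most $L$ convex subsets of $\cB$ on which a given term attains the first maximum. For $b$ and $b'$ in one such subset, \eqref{eq:spread} gives
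\[
\tfrac12\big(|b|^2+|b'|^2\big)\le x_0\big((b+b')/2\big)\le|(b+b')/2|^2+\sigma^2,
\]
so $|b-b'|\le2\sigma$. Each subset thus has volume at most $\omega_r(2\sigma)^r\le(16\pi e\,\epsilon/V)^{r/2}$. The bound on $L$ follows.

\medskip\noindent\textbf{Proof of part 2.}
Put $\eta=6r\epsilon/V\le r$. Let $a^1,\dots,a^J$ be a maximal subset of $\cB$ with pairwise distances at least $3\sqrt\eta$, and let $\QQ$ be uniform on it. The balls of radius $3\sqrt\eta$ around these points cover $\cB$, so
\[
J\ge\Big(\frac{V}{108\pi e\,\epsilon}\Big)^{r/2}\ge2\Big(\frac{c_0V}{\epsilon}\Big)^{r/2}.
\]
Let $g$ be the lower convex envelope of the values of $|\cdot|^2$ at the $a^j$ and at the vertices of $\Omega$. It is a maximum of finitely many affine functions, with $|b|^2\le g(b)\le r$ on $\Omega$ and $g(a^j)=|a^j|^2$.

The first-stage constraints force $x=(b+\mathbf1,y,1-y)$ with $y\in[0,1]$. For $s\in\{0,1\}^J$, let
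\[
f_s(x)=\frac V{2r}\max\Big\{g(b),\ \max_{j\in[J]}\big(|b|^2-|b-a^j|^2+\eta\,(s_j+(1-2s_j)y)\big)\Big\}.
\]
This is a maximum of finitely many affine functions of $x$, so it is the value of a second-stage linear program with fixed and complete recourse. For $y\in[0,1]$ we have $s_j+(1-2s_j)y=|y-s_j|$. It follows that $0\le f_s\le V$ on all feasible decisions, and \ref{a:range} holds with vertex decisions that do not depend on $s$.

If $|b-a^j|\ge\frac32\sqrt\eta$, then the $j$-th term is strictly below $g$ on a neighborhood of $\cX(b)$. For a given $b$, this holds for all but at most one $j$. A solve therefore reveals at most one bit of $s$, whose index is determined by $b$. At $b=a^j$, we have
\[
f_s(x)=\frac V{2r}|a^j|^2+3\epsilon|y-s_j|,
\]
so an $\epsilon$-optimal decision must satisfy $|y-s_j|\le1/3$.

Draw $s$ uniformly at random. After at most $J/2$ solves, at least $J/2$ bits remain uniform given everything the procedure has seen. At each of the corresponding points $a^j$, the policy fails with probability at least $1/2$. The failure probability at $b\sim\QQ$ is thus at least $1/4$ on average over $s$, and hence for some $s$. \qed

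\end{document}
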